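# How Much Energy Efficiency Can Channel State Information Buy in an Energy Harvesting Network?

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study a source with $M$ antennas that charges $k$ nodes over independent block-fading channels and may first buy channel state information (CSI). Each node knows its own channels, and queries and silence are free. A report costs $c$ times the energy that the best CSI-free scheme spends per delivered packet. We optimize over all interactive protocols and measure the gain in extra packets per slot at equal energy. For a Rayleigh downlink, a bounded number of beams, regular uplink statistics and $c\le c_0<1$, we determine the optimal gain to within $o(M\ln(k/M)/c)$ as $k/M\to\infty$. For fixed $M$ and $c<1$, isotropic fading, one steerable beam and a nondegenerate optimal power, the gain is $(2M-\frac32+o(1))\ln k/\eta(c)$, where $\eta$ is an explicit universal function. A sequential protocol attains this value, while every non-interactive scheme gains $O(M/c)$. With one antenna and $c\ge1$, CSI gives no gain under any fading law.

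**Index Terms—** Channel State Information, Energy Efficiency, Energy Harvesting, Exponential Weights, Interactive Feedback

## I. Introduction

In a wirelessly powered communication network, one transmission of the source charges all nodes at once. CSI lets the source match this transmission to the current fading, but collecting it takes energy. A designer who cares about energy efficiency (EE), in bits per joule, must therefore decide whether to collect CSI, from which nodes, and how. This paper finds the largest gain that any such choice can give.

Ghosh, Hanawal and Zlatanov [1] propose to do without CSI and to learn the best fixed power from decoding outcomes. They support this choice with a simulation in which one CSI-based benchmark wins only if CSI is very cheap. Zeng and Zhang [2] optimize a two-phase training protocol for a point-to-point link and identify when training increases the net harvested energy. López et al. [3] observe numerically that CSI-free strategies approach CSI-based ones as the number of devices grows. In opportunistic scheduling, threshold feedback [4] and splitting [5] save overhead by letting nodes decide whether to speak. There the task is to find one good user, whereas here a common action affects every user.

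The studies [1]–[3] compare particular schemes. They leave open whether a better way of acquiring CSI would change the conclusion. We optimize over all protocols and obtain three results.

1. In the setting of [1], with $m$ power levels and any independent fading laws, CSI adds at most $\ln m/\eta(c)$ packets per slot for $c<1$. It adds nothing for $c\ge1$ (Theorem 1).
2. Under Assumption 1 below, the optimal gain is given by a partition function of the CSI-free problem, up to an explicit error (Theorem 2). This yields the exact leading constant for isotropic fading with one beam and a nondegenerate optimal power, even if $M$ grows with $k$, provided $k/M\to\infty$ (Corollary 1).
3. In that case, at fixed $c<1$, every non-interactive scheme falls short by a factor of order at least $\ln(k/M)$. If $M=1$ and the source pays for each channel it inspects, the break-even cost drops from $1$ to order $k^{-1/2}$ (Theorem 3).

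We use the exponential-weights potential [6], and our queries adapt Horstein's bisection idea [7]. The closest mathematical work we know is by Haghtalab, Roughgarden and Shetty [8]. They bound the regret against adaptive smoothed adversaries in online learning, where a similar logarithm appears, up to constants and logarithmic factors. We are not aware of an earlier matching converse and construction for the net value of CSI in these networks.

## II. System Model

We use the model of [1] and allow several antennas. In each slot the source chooses a transmit covariance $x$ from a compact set $\mathcal X$ of positive semidefinite $M\times M$ matrices. Each has rank at most $L$ and power $\operatorname{tr}x\in[p_-,p_+]$, where $p_->0$. The setting of [1] is $M=1$ with $\mathcal X$ finite.

Node $j$ has downlink channel $G_j\in\mathbb C^M$ and uplink channel $H_j$. It receives power $\phi_j(x)=G_j^*xG_j$ and harvests
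$$E_j=\min\{b_{\max},(\lambda\phi_j(x)-p_{\min})^+\}.$$
It spends this energy on one packet of rate $r_0$, which is decoded if $E_j>u_j:=(2^{r_0}-1)\sigma^2/|H_j|^2$. The decoding indicator is therefore
$$O_j(x)=\mathbb I\{\phi_j(x)>\tau_j\},\tag{1}$$
where $\tau_j=(p_{\min}+u_j)/\lambda$ if $u_j<b_{\max}$, and $\tau_j=\infty$ otherwise.

We count a charge and the packet it powers as one slot of unit length. The states $\xi_j=(G_j,H_j)$ have laws $\pi_j$ and are independent across nodes and slots. The priorities $\omega_j\ge0$ are scaled so that $\max_j\omega_j=1$. The weighted number of delivered packets is $A(x)=\sum_j\omega_jO_j(x)$.

**Assumption 1.** There are a constant $K\geq1$ and a compact interval $J\subset(0,\infty)$ of positive length such that:

- $G_j\sim\mathcal{CN}(0,\Sigma_j)$ with $K^{-1}I\preceq\Sigma_j\preceq KI$.
- $\tau_j$ is independent of $G_j$. Apart from a possible atom at $\infty$, it has a density that is at most $K$ everywhere and at least $1/K$ on $J$.
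- At least $k/K$ nodes have $\omega_j=1$.

The Rayleigh model of [1] satisfies this when priorities are equal and path losses lie in a fixed range.

Before charging, the source runs a *protocol*, which is a finite, adaptive and possibly randomized sequence of queries. A query names a node $j$ that has not yet reported and a measurable set $B$. If $\xi_j\in B$, the node *reports*, which reveals $\xi_j$ and costs energy $e_0$. Otherwise it stays silent at no cost. The source then chooses $X\in\mathcal X$. We write $N$ for the number of reports.

This model deliberately favors CSI. It can simulate any scheme in which nodes act on their own states and on what they hear, and in which each node that signals spends at least $e_0$. Private coins can be drawn by the source, and simultaneous decisions become successive queries. After a node's first report, the source can reproduce all its later signals, including quantization and noise. Our upper bounds cover all such schemes.

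## III. Problem Formulation

### A. Problem Setting

We measure EE as total bits over total energy:
$$\mathrm{EE}=\frac{r_0\,\mathbb E A(X)}{\mathbb E[\operatorname{tr}X+e_0N]}.\tag{2}$$
For a fixed power without CSI, this is the objective of [1] up to the scaling of the priorities. The best CSI-free value is $\mathrm{EE}_0=r_0\gamma$, where $\gamma=\sup_x\mathbb EA(x)/\operatorname{tr}x$ is assumed positive. Let $\mathrm{EE}^*$ be the supremum of (2) over protocols.

The normalized cost of a report is $c=\gamma e_0$. Define the *surplus* of a protocol and the *value of CSI* by
$$s=\mathbb E[A(X)-\gamma\operatorname{tr}X-cN],\qquad V(c)=\sup s.$$
The surplus counts the packets delivered beyond what the best CSI-free scheme obtains from the same energy. It determines the EE through
$$\frac{\mathrm{EE}}{\mathrm{EE}_0}=1+\frac{s}{\gamma\,\mathbb E[\operatorname{tr}X+e_0N]}.\tag{3}$$
Protocols may use the laws $\pi_j$. Earlier slots are independent of the current states, so $V(c)$ also bounds the surplus per slot of every learning policy.

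### B. Notation

Let $\Delta(x)=\gamma\operatorname{tr}x-\mathbb EA(x)\ge0$ be the gap of $x$, and let $W(x)=A(x)-\mathbb EA(x)$. The *score* during a protocol is
$$S(x)=\mathbb E[A(x)\mid\text{history}]-\gamma\operatorname{tr}x.$$
It starts at $-\Delta$, and
$$s=\mathbb E[W(X)-\Delta(X)-cN]=\mathbb E[S_{\rm end}(X)-cN].$$
Each answer concerns one node, so the states remain independent given the history. A silent node has its prior law conditioned on avoiding the sets asked so far.

For $t>0$, define
$$\chi(t)=\max_{q\in[0,1]}\Big\{\frac{\ln(1-q+qe^t)}{t}-q\Big\}=\frac1t\Big(\ln\frac{e^t-1}{t}-1+\frac{t}{e^t-1}\Big).\tag{4}$$
The maximizer is $q(t)=1/t-1/(e^t-1)$, and $e^{t\chi(t)}$ is Specht's ratio [9]. By the envelope theorem, $t^2\chi'(t)$ is the relative entropy between two distinct Bernoulli laws, so $\chi'>0$. Also $\chi(t)=t/8+O(t^3)$ and $\chi(\infty)=1$. For $0<c<1$ we set
$$\eta=\eta(c)=\chi^{-1}(c).$$

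For a finite $\mathcal N\subset\mathcal X$, define the potential and its Gibbs distribution by
$$\Phi_t(S)=\frac1t\ln\sum_{x\in\mathcal N}e^{tS(x)},\qquad \mu(x)=e^{t(S(x)-\Phi_t(S))}.$$
Since $\Phi_t(S)=\max_\nu\{\langle\nu,S\rangle+\mathrm{Ent}(\nu)/t\}$, where Ent is Shannon entropy,
$$\Phi_t(S)\ge\max_{\mathcal N}S,\qquad|\Phi_t(S)-\Phi_{t'}(S)|\le|1/t-1/t'|\ln|\mathcal N|.\tag{5}$$
We write $D_t(\mu,h)=t^{-1}\ln\langle\mu,e^{th}\rangle-\langle\mu,h\rangle\ge0$ and $\operatorname{osc}h=\max h-\min h$.

Distances are in operator norm, and balls have centers in $\mathcal X$. A set is *$r$-separated* if its points are at mutual distance at least $r$. Its *weight* is $\sum_xe^{-\eta\Delta(x)}$. Put
$$\Lambda=\ln(k/M),\qquad\epsilon=\Lambda^{-1/2},\qquad\rho=\frac{M}{c^2k},$$
and let $Z$ be the supremum of the weights of $\rho$-separated subsets of $\mathcal X$.

Fix $c_0<1$. The letter $C$ and the $O(\cdot)$ notation denote constants that depend only on $c_0,K,J,L,p_-,p_+$. They may change from line to line.

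### C. The Proposed Algorithm

The algorithm comes from comparing the effect of one query on the potential with its expected cost.

Consider a query to node $j$ that produces a report with conditional probability $\beta$. Let $f=\omega_jO_j(\cdot)$. Let $\bar f$ be its conditional mean before the query and $f_0$ its conditional mean after silence. If $\beta=1$, put $f_0=\bar f$.

**Lemma 1.** *Given the history, the increment $\delta$ of $\Phi_t(S)$ satisfies:*

*(a) $\mathbb E\delta\le\beta R\,\chi(Rt)$ whenever $\operatorname{osc}(f-f_0)\le R$ on $\mathcal N$ almost surely.*

*(b) $\mathbb E\delta\ge\beta\,\mathbb E[D_t(\mu,f-\bar f)\mid\text{report}]$.*

*(c) $|\delta|\le1$ and $\mathbb E\delta^2\le2\beta$.*

*Proof:* See Appendix A.

On a small ball $\bar f$ is nearly constant. By (4) and (b), a report is then most useful if the actions that serve the node have Gibbs mass $q(t)$. The algorithm asks for exactly those reports.

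> **Algorithm QS-EH (quantile splitting)**
>
> 1. Among the $\Lambda^4\rho$-separated subsets of $\mathcal X$ that lie in a ball of radius $\epsilon^2$, choose $\mathcal N$ with at least half the supremum weight.
> 2. Set $t=(1+\epsilon)\eta$ and $S=-\Delta$.
> 3. For each node $j$ with $\omega_j=1$, in turn:
>    - Compute $\mu\propto e^{tS}$ on $\mathcal N$. If $\max\mu>\epsilon^3$, go to step 4.
>    - Ask the node to report if $|\langle\mu,O_j\rangle-q(t)|\le\epsilon$.
>    - Update $S$ from the report or the silence.
> 4. Transmit with a maximizer of $S$ on $\mathcal N$.

Each node is queried at most once. For $M=1$, the query asks whether the least power that serves the node lies in a given interval.

### D. Performance Analysis

The first result holds for every network size.

**Theorem 1.** *Let $M=1$ and let the laws $\pi_j$ be arbitrary. If $c\ge1$, then $V(c)=0$ and $\mathrm{EE}^*=\mathrm{EE}_0$. If $0<c<1$ and $\mathcal X=\{p_1,\dots,p_m\}$, then*
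$$V(c)\le\frac1\eta\ln\sum_{i=1}^me^{-\eta\Delta(p_i)}\le\frac{\ln m}{\eta}.$$

*Proof:* See Appendix A.

Our main theorem shows that such a sum, taken at resolution $\rho$, gives the value of CSI from both sides.

**Theorem 2.** *Under Assumption 1, for all $M\ge1$, $k\ge CM$, $0<c\le c_0$ and every action set $\mathcal X$ as in Section II,*
$$\big|\eta(c)V(c)-\ln Z\big|\le CM\sqrt\Lambda\,\ln\Lambda.\tag{6}$$
*The same estimate holds with $V(c)$ replaced by the surplus of QS-EH.*

*Proof:* See Appendix B.

No shape is assumed for $\Delta$. For small action sets the error in (6) can dominate. In the following standard case, $\ln Z$ has order $M\Lambda$ at fixed $c$, so (6) gives the exact leading term.

**Assumption 2.** Each $\Sigma_j$ is a multiple of $I$, and $\mathcal X=\{pvv^*:p\in[p_-,p_+],\ \|v\|=1\}$. Thus $\Delta$ depends only on $p$. For some $p^*\in[p_-+1/K,\,p_+-1/K]$,
$$k(p-p^*)^2/K\le\Delta(p)\le Kk(p-p^*)^2.$$

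The last condition says that the CSI-free EE has a unique, interior and nondegenerate maximum.

**Corollary 1.** *Under Assumptions 1 and 2, for $k\ge CM$ and $\sqrt{M/k}\le c\le c_0$,*
$$V(c)=\frac1{\eta(c)}\Big[(2M-2)\ln\frac{c^2k}{M}+\frac12\ln^+(c^3k)+O\big(M\sqrt\Lambda\ln\Lambda\big)\Big],\tag{7}$$
$$\frac{\mathrm{EE}^*}{\mathrm{EE}_0}=1+\Big(1+O\big((M/k)^{1/4}\big)\Big)\frac{V(c)}{\gamma p^*}.\tag{8}$$
*In particular, for fixed $M$ and $0<c<1$,*
$$V(c)\sim\Big(2M-\frac32\Big)\frac{\ln k}{\eta(c)}\qquad(k\to\infty).$$

*Proof:* See Appendix C.

Here $\gamma p^*$ is the CSI-free number of packets per slot, which has order $k$. At fixed $c$, the relative EE gain therefore has order $(M/k)\ln(k/M)$. For one antenna the threshold $c=1$ is sharp: the value is zero at and above it, and unbounded in $k$ below it.

We next compare with conventional schemes. A protocol is *non-interactive* if each node has one reporting set, chosen before the slot. This includes full training, training of a subset, and threshold feedback. A *polling* protocol chooses nodes adaptively, but every queried node reports. It models a source that pays for each channel it estimates.

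**Theorem 3.** *(a) For arbitrary laws $\pi_j$ and $c>0$, every non-interactive protocol has $s\le CM/c$.*

*(b) Let $M=1$ and $k\ge C$, and let Assumptions 1 and 2 hold. If $c\ge C/\sqrt k$, no polling protocol has $\mathrm{EE}>\mathrm{EE}_0$. If $c\le1/(C\sqrt k)$, some polling protocol does.*

*Proof:* See Appendix C.

Part (b) gives a precise form to the observation in [1] that only very cheap CSI is useful. Corollary 1 shows that letting nodes select themselves raises the break-even cost by a factor of order $\sqrt k$.

## IV. Numerical Results

The table evaluates (4) and the bound of Theorem 1 for the 31 power levels used in [1]. The entries are rounded values of the formulas, not simulations.

| $c$ | $\eta(c)$ | $q(\eta)$ | $\ln 31/\eta$ |
|---|---|---|---|
| 0.10 | 0.81 | 0.43 | 4.25 |
| 0.25 | 2.12 | 0.34 | 1.62 |
| 0.50 | 5.29 | 0.18 | 0.65 |

For example, take $c=1/4$ and any protocol that delivers at least 200 packets per slot with these levels. By (3), it is less than 1% more efficient than the best fixed power, whatever the fading laws.

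## V. Conclusion

Under Assumption 1, the value of CSI over all interactive protocols is $\eta(c)^{-1}\ln Z$, up to the error in (6). Under Assumption 2 this gives an explicit law whose order only interaction can reach. The upper bounds support CSI-free operation when nodes far outnumber antennas.

The matching construction is asymptotic in $k/M$. It uses known statistics, exact local channel knowledge and free queries, and we do not claim that it is computationally efficient. Correlated nodes and energy storage across slots are outside the model.

## Appendix A

**Proof of Lemma 1.** If $\mu$ is the Gibbs distribution of $S$, then
$$\Phi_t(S+h)=\Phi_t(S)+\langle\mu,h\rangle+D_t(\mu,h).\tag{9}$$
The score changes by $f-\bar f$ after a report and by $f_0-\bar f$ after silence, and the change has mean zero. Taking expectations in (9) and dropping the nonnegative term $D_t$ for silence gives (b).

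Put $h=f-f_0$, so that $\bar f-f_0=\beta\,\mathbb E[h\mid\text{report}]$. In the maximum norm, the score moves by at most $1$ after a report and by at most $\beta$ after silence. This gives (c).

For (a), let $S_0=S-\bar f+f_0$ have Gibbs distribution $\mu_0$. By (9), the expected new potential is
$$\Phi_t(S_0)+\beta\,\mathbb E[\langle\mu_0,h\rangle+D_t(\mu_0,h)\mid\text{report}].$$
Again by (9), the old potential is at least $\Phi_t(S_0)+\beta\,\mathbb E[\langle\mu_0,h\rangle\mid\text{report}]$. Hence $\mathbb E\delta\le\beta\,\mathbb E[D_t(\mu_0,h)\mid\text{report}]$.

Write $h=\min h+Rg$ with $0\le g\le1$. Convexity gives $e^{tRg}\le1-g+ge^{tR}$, so $D_t(\mu_0,h)\le R\chi(Rt)$ by (4). ∎

**Proof of Theorem 1.** First let $\mathcal N=\mathcal X$ be finite. Both $f$ and $f_0$ are nondecreasing in the power and take values in $[0,1]$. Between two powers each increases by an amount in $[0,1]$, so $\operatorname{osc}(f-f_0)\le1$.

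By Lemma 1(a), $\Phi_t(S)-cN$ is a supermartingale whenever $\chi(t)\le c$. Therefore
$$s\le\Phi_t(-\Delta)\le t^{-1}\ln|\mathcal N|.$$
Take $t=\eta$ if $c<1$, and let $t\to\infty$ if $c\ge1$.

For infinite compact $\mathcal X$, round $X$ upward to a sufficiently fine finite subset. This loses no packet and costs arbitrarily little energy, so again $s\le0$ for $c\ge1$. Finally, $V(c)\ge0$ because the source may ask nothing, and (3) gives $\mathrm{EE}^*=\mathrm{EE}_0$. ∎

## Appendix B

Throughout, Assumption 1 holds and $\Lambda$ exceeds a sufficiently large constant. By the properties of (4), the quantities $\chi(t)/t$, $t\chi'(t)/\chi(t)$, $q(t)$ and $1-q(t)$ lie between positive constants for $0<t\le2\eta(c_0)$. In particular, $\eta$ has the same order as $c$.

**Lemma 2.** *(a) Let $0<r\le R$. An $r$-separated subset of $\mathcal X$ has at most $(CR/r)^{CM}$ points in any ball of radius $R$. It can be partitioned into at most $(CR/r)^{CM}$ sets that are $R$-separated.*

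*(b) Let $J'$ be the middle third of $J$. For distinct $x,y\in\mathcal X$ and $a>0$,*
$$\mathbb E|\phi_j(x)-\phi_j(y)|\le C\|x-y\|,\qquad\mathbb P\{O_j(x)\ne O_j(y)\}\le C\|x-y\|,$$
$$\mathbb P\{|\phi_j(x)-\phi_j(y)|\le a\|x-y\|\}\le Ca,\qquad\mathbb P\{\phi_j(x)\in J'\}\ge1/C.$$

*Proof.* (a) For $x$ in the ball with center $x_0$, write $x-x_0=\sum_{i\le2L}\pm v_iv_i^*$ with $\|v_i\|\le\sqrt R$. Divide the ball of radius $\sqrt R$ in $\mathbb C^M$ into $(CR/r)^{2M}$ cells of diameter less than $r/(4L\sqrt R)$. Two points with the same signs and cells are at distance less than $r$. This gives the count, and greedy coloring gives the partition.

(b) We have $\phi_j(x)-\phi_j(y)=\sum_{i\le2L}\alpha_iY_i$, where the $Y_i$ are independent unit exponentials and the $\alpha_i$ are the nonzero eigenvalues of $\Sigma_j^{1/2}(x-y)\Sigma_j^{1/2}$. The largest $|\alpha_i|$ is within a factor $K$ of $\|x-y\|$. This gives the first bound. It also bounds the density of the difference by $K/\|x-y\|$, which gives the third. The second follows from the first and the bounded density of $\tau_j$.

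Similarly, $\phi_j(x)=\sum_{i\le L}\alpha_iY_i$ with $\alpha_i\ge0$ and largest coefficient $\alpha_1\in[p_-/(LK),Kp_+]$. With probability at least $1/C$, the other terms sum to at most $\min J'$. The density of $\alpha_1Y_1$ is at least $1/C$ on $[0,\max J']$, which proves the last bound. ∎

Since $\mathcal X$ has diameter at most $p_+$, part (a) has two consequences. Every $(M/k)^3$-separated subset has at most $e^{CM\Lambda}$ points. Also, $\mathcal X$ is covered by $e^{CM\ln\Lambda}$ balls of radius $\epsilon^2$.

The next lemma bounds the loss from rounding an action. Softening the thresholds in its proof follows an idea used for random tessellations in [10].

**Lemma 3.** *Let $r=e^{-\sqrt\Lambda}\rho$ and let $\mathcal N\subset\mathcal X$ be $r$-separated. If random actions $X\in\mathcal X$ and $Y\in\mathcal N$, which may depend on all states, satisfy $\|X-Y\|\le r$, then*
$$\mathbb E[W(X)-W(Y)]\le CM\sqrt\Lambda/c.$$

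*Proof.* Put $u=M/k$, so $r\ge u^2$. Take a maximal $u^3$-separated set $\mathcal M\subset\mathcal X$, and let $X'\in\mathcal M$ be within $u^3$ of $X$. With $O_j^+(x)=\mathbb I\{\phi_j(x)+u^2>\tau_j\}$,
$$O_j(X)\le O_j^+(X')+u^{-2}|\phi_j(X)-\phi_j(X')|.$$
Diagonalizing $X-X'$ shows that the last terms sum to at most $2Lu\|\sum_jG_jG_j^*\|$.

This norm has mean at most $Ck$. Indeed, it is at most twice the maximum of $\sum_j|G_j^*v|^2$ over a $1/4$-net of at most $9^{2M}$ unit vectors, and $\mathbb E\exp(\sum_j|G_j^*v|^2/(2K))\le2^k$ for each $v$. The last terms therefore contribute at most $CM$.

For deterministic $x,x'$ within $u^3$ of each other, $\mathbb EO_j^+(x')-\mathbb EO_j(x)\le Cu^2$. Consequently,
$$\mathbb E[W(X)-W(Y)]\le CM+\mathbb E\max_{(x',y)}\sum_j(h_j-\mathbb Eh_j),$$
where $h_j=\omega_j(O_j^+(x')-O_j(y))$. The maximum runs over the at most $e^{CM\Lambda}$ pairs in $\mathcal M\times\mathcal N$ at distance at most $2r$.

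For each pair, the $h_j$ are independent, $|h_j|\le1$ and $\mathbb Eh_j^2\le Cr$. Using $e^z\le1+z+z^2e^{|z|}$, the expected maximum is at most
$$C\,\frac{M\Lambda+kr\theta^2e^\theta}{\theta}\qquad\text{for every }\theta>0.$$
For $\theta=c\sqrt\Lambda$ we have $kr\theta^2e^\theta\le M\Lambda$, which proves the claim. ∎

**Lemma 4.** *Every query made by QS-EH has $\beta\ge\epsilon^3\Lambda^4\rho/C$.*

*Proof.* Let $w=\epsilon^3\Lambda^4\rho$, and let $x_0$ be the center of the ball containing $\mathcal N$. A query is made only if $\max\mu\le\epsilon^3$. Then $|\mathcal N|\ge2$, so $w\le2\epsilon^5$.

Fix the history. The queried node still has its prior law. Given $G_j$, let $\nu$ be the distribution of $\phi_j(x)$ for $x\sim\mu$. Separation and Lemma 2(b) give
$$\mathbb E\,(\nu\otimes\nu)\{(a,b):|a-b|\le w\}\le\max\mu+C\epsilon^3\le C\epsilon^3,$$
$$\mathbb E\int|a-\phi_j(x_0)|\,\nu(da)\le C\epsilon^2.$$
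By Markov's inequality, outside an event of probability $O(\epsilon)$, the two quantities inside the expectations are at most $\epsilon^2$ and $\epsilon$, respectively. With probability at least $1/C$, both bounds hold and $\phi_j(x_0)\in J'$. Fix such a $G_j$.

The first bound implies that every closed interval of length $w$ has $\nu$-mass at most $\epsilon$. Choose $z$ with $\nu(z,\infty)\le q(t)\le\nu[z,\infty)$. The second bound gives
$$|z-\phi_j(x_0)|\le\epsilon/\min\{q(t),1-q(t)\},$$
so $[z,z+w]\subset J$.

If $\tau_j\in[z,z+w]$, then $\langle\mu,O_j\rangle=\nu(\tau_j,\infty)\in[q(t)-\epsilon,q(t)]$, and the node reports. This has conditional probability at least $w/K$. ∎

**Proof of Theorem 2: achievability.**

*Step 1: the starting set.* Take a $\rho$-separated set of weight at least $Z/2$. By Lemma 2(a), it splits into $e^{CM\ln\Lambda}$ parts, each $\Lambda^4\rho$-separated and contained in a ball of radius $\epsilon^2$. One part has at least the average weight. Hence the set chosen by QS-EH satisfies
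$$\eta\,\Phi_\eta(-\Delta)\ge\ln Z-CM\ln\Lambda.\tag{10}$$

*Step 2: each query earns more than it costs.* By Lemma 2(b), $\operatorname{osc}\bar f\le C\epsilon^2$ on $\mathcal N$. For $a\in[0,1]$,
$$\frac{d}{da}D_t(\mu,f-a\bar f)=\langle\mu-\mu_a,\bar f\rangle,\qquad\mu_a\propto\mu\, e^{t(f-a\bar f)}.$$
The ratio $\mu_a/\mu$ lies in $[e^{-2t},e^{2t}]$, so $\|\mu-\mu_a\|_1\le Cc$. It follows that
$$D_t(\mu,f-\bar f)\ge D_t(\mu,f)-Cc\epsilon^2.$$

Since $f$ is binary, $D_t(\mu,f)$ is the expression maximized in (4), evaluated at $q=\langle\mu,f\rangle$. Its second derivative in $q$ has magnitude at most $(e^t-1)^2/t\le Cc$. On a report, $|q-q(t)|\le\epsilon$, and so
$$D_t(\mu,f-\bar f)\ge\chi((1+\epsilon)\eta)-Cc\epsilon^2\ge c(1+\epsilon/C).$$
By Lemmas 1(b) and 4, each query raises $\Phi_t(S)-cN$ in conditional mean by at least
$$\frac{\beta c\epsilon}{C}\ge\frac{M\Lambda^2}{Cck}.$$

*Step 3: stopping.* Let $\mathcal E$ be the event that the loop finishes without an early exit. On $\mathcal E$ at least $k/K$ queries are made. Thus
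$$\mathbb E[\Phi_t(S_{\rm end})-cN]\ge\Phi_t(-\Delta)+\mathbb P(\mathcal E)\frac{M\Lambda^2}{Cc}.$$
At the end,
$$\max_{\mathcal N}S=\Phi_t(S)+\frac{\ln\max\mu}{t}\ge\Phi_t(S)-\frac{3\ln(1/\epsilon)+\mathbb I_{\mathcal E}\ln|\mathcal N|}{t}.$$
Since $\ln|\mathcal N|\le CM\Lambda$, the gain of order $\Lambda^2$ covers the loss on $\mathcal E$ when $\Lambda$ is large. Therefore $s\ge\Phi_t(-\Delta)-C\ln\Lambda/c$.

By (5), replacing $t$ with $\eta$ costs at most $CM\sqrt\Lambda/c$. Now (10) gives $\eta s\ge\ln Z-CM\sqrt\Lambda\ln\Lambda$.

**Proof of Theorem 2: converse.** Fix any protocol.

*Step 1: rounding.* Let $r=e^{-\sqrt\Lambda}\rho$. By Lemma 2(b), $\Delta$ is continuous. Repeatedly select a minimizer of $\Delta$ on the remaining part of $\mathcal X$, and remove the open ball of radius $r$ around it.

This produces an $r$-separated set $\mathcal N$ with $\ln|\mathcal N|\le CM\Lambda$. The output $X$ has a point $Y\in\mathcal N$ within distance $r$ such that $\Delta(Y)\le\Delta(X)$. By Lemma 3,
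$$s\le\mathbb E[W(Y)-\Delta(Y)]-c\,\mathbb EN+CM\sqrt\Lambda/c.\tag{11}$$

*Step 2: limiting what silence reveals.* Modify the protocol as follows. If silence would leave a node's unasked states with prior probability below $\epsilon$, make the node report surely. The source can still simulate the original protocol and compute the same $Y$.

Let $N'$ be the new number of reports. To bound it, fix the source's randomness and all states except $\xi_j$. While node $j$ is silent, the original queries do not depend on $\xi_j$. Let $B$ be the union of the sets asked of it along this path. The node reports with probability $\pi_j(B)$, and the modification affects it only if $\pi_j(B)>1-\epsilon$. Hence
$$(1-\epsilon)\,\mathbb EN'\le\mathbb EN.\tag{12}$$

*Step 3: local potentials.* Partition $\mathcal N$ into $T\le e^{CM\ln\Lambda}$ parts $\mathcal N_i$, each in a ball of radius $\epsilon^2$. In the modified protocol, $f_0$ is always a mean under the prior conditioned on an event of probability at least $\epsilon$. Lemma 2(b) then gives $\operatorname{osc}f_0\le C\epsilon$ on each part. So Lemma 1(a) applies there with $R=1+C\epsilon$.

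Choose $t=(1-C_1\epsilon)\eta$, with the constant $C_1$ large enough that $R\chi(Rt)\le(1-3\epsilon)c$. Let $\Phi^i$ be the potential on $\mathcal N_i$ with parameter $t$, let $\delta_i$ be its increment, and put $\theta=\epsilon c$. By Lemma 1(a) and (c),
$$\mathbb Ee^{\theta\delta_i}\le1+\theta\beta(1-3\epsilon)c+2\theta^2\beta\le e^{\theta(1-\epsilon)c\beta}.$$

Let $Q$ be the running sum of the probabilities $\beta$, so that $\mathbb EQ_{\rm end}=\mathbb EN'$. Each process $\exp(\theta[\Phi^i-(1-\epsilon)cQ])$ is a supermartingale. Summing over $i$ and applying Jensen's inequality yields
$$\mathbb E\max_i\Phi^i_{\rm end}-(1-\epsilon)c\,\mathbb EN'\le\Phi_t(-\Delta)+\frac{\ln T}{\theta},\tag{13}$$
where $\Phi_t$ is taken over all of $\mathcal N$.

*Step 4: conclusion.* We have $\mathbb E[W(Y)-\Delta(Y)]=\mathbb ES_{\rm end}(Y)\le\mathbb E\max_i\Phi^i_{\rm end}$. Combining (11)–(13) with (5),
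$$s\le\Phi_\eta(-\Delta)+CM\sqrt\Lambda\ln\Lambda/c.$$
By Lemma 2(a), $\mathcal N$ splits into $e^{CM\sqrt\Lambda}$ sets that are $\rho$-separated. Thus $\eta\Phi_\eta(-\Delta)\le\ln Z+CM\sqrt\Lambda$, and (6) follows. ∎

## Appendix C

**Proof of Theorem 3(a).** We use two published facts.

- A family of sets defined by one inequality of degree two in $d$ real parameters has VC dimension $O(d)$ [11].
- For a binary class of VC dimension at most $d$, any points $z_1,\dots,z_n$ and independent uniform signs $\varepsilon_i$, we have $\mathbb E\sup_g|\sum_i\varepsilon_ig(z_i)|\le C\sqrt{dn}$ [12]. By the contraction principle, weights in $[0,1]$ may be inserted.

Writing $x=UU^*$ with $U\in\mathbb C^{M\times L}$ shows that the class (1) has VC dimension at most $CM$.

Condition on the reporting sets $B_j$, and let $f_j=\omega_jO_j(\cdot)$. Let $f_j'$ be an independent version drawn conditionally on $\xi_j\notin B_j$, or from the prior if $\pi_j(B_j)=1$. Then
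$$S_{\rm end}+\Delta=\sum_j(F_j-\mathbb EF_j),\qquad F_j=\mathbb I\{\xi_j\in B_j\}(f_j-\mathbb Ef_j').$$
Let $\mathcal I$ be the set of reporting nodes. Symmetrization and Jensen's inequality give
$$\mathbb E\sup_x(S_{\rm end}+\Delta)\le2\,\mathbb E\sup_x\Big|\sum_{j\in\mathcal I}\varepsilon_jf_j\Big|+2\,\mathbb E\sup_x\Big|\sum_{j\in\mathcal I}\varepsilon_jf_j'\Big|\le C\sqrt{M\,\mathbb EN}.\tag{14}$$
Hence $s\le C\sqrt{M\,\mathbb EN}-c\,\mathbb EN\le CM/c$. ∎

**Proof of Theorem 3(b).** Let $w=k^{-1/2}$ and $p_l=p^*+lw$ for $l\in\mathbb Z$, using (1) also outside $[p_-,p_+]$. For all $p,p'$ we have $\mathbb P\{O_j(p)\ne O_j(p')\}\le K^2|p-p'|$. Define
$$U(p)=\sum_{j\text{ polled}}\omega_j\big(O_j(p)-\mathbb EO_j(p)\big),\qquad U_l=U(p_l)-U(p^*).$$
Then $S_{\rm end}=U-\Delta$. Each newly polled node has its prior law, so the summands are martingale differences. Therefore
$$\mathbb EU(p^*)=0,\qquad\mathbb E|U_{\pm1}|\le Cw\,\mathbb EN,\qquad\mathbb E(U_l-U_{l'})^2\le Cw|l-l'|\,\mathbb EN.$$
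For $|l|\le2^i$, $U_l$ is a sum of at most $i+1$ increments over dyadic intervals of distinct lengths. The Cauchy–Schwarz inequality gives
$$\mathbb E\max_{|l|\le2^i}U_l^2\le C(i+1)^22^iw\,\mathbb EN.$$

If $p\in(p_{l-1},p_l]$, monotonicity of $O_j$ gives $U(p)\le U(p_l)+CwN$. If also $2^{i-1}<|l|\le2^i$ with $i\ge1$, then $\Delta(p)\ge4^{i-1}/K$. Using $z-a\le z^2/(4a)$ for $a>0$,
$$\sup_pS_{\rm end}(p)\le U(p^*)+CwN+|U_1|+|U_{-1}|+K\sum_{i\ge1}4^{-i}\max_{|l|\le2^i}U_l^2.$$
Taking expectations yields $s\le(Cw-c)\,\mathbb EN$, which proves the first claim.

For the second, let $p'=p^*+w/\sqrt{4K}$, so that $\Delta(p')\le1/4$. Poll one node with $\omega_j=1$. Use $p'$ if $O_j(p^*)=0$ and $O_j(p')=1$, and use $p^*$ otherwise.

The event has probability $\beta\le Cw$. It also has $\beta\ge w/C$, as one sees by restricting to $\phi_j(p^*)\in J'$. On this event,
$$S_{\rm end}(p')-S_{\rm end}(p^*)=1-\beta-\Delta(p')\ge1/2.$$
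Since $\mathbb ES_{\rm end}(p^*)=0$, we get $s\ge\beta/2-c$. This is positive when $c/w$ is below a small constant. ∎

**Proof of Corollary 1.** Here $\rho\le1$. The distance between $pvv^*$ and $p'v'v'^*$ is within constant factors of
$$|p-p'|+\sqrt{1-|v^*v'|^2}.$$
Under the uniform law on directions, a ball of radius $a\le1$ for the second term has measure $a^{2M-2}$. So a maximal $\rho$-separated set of directions has $e^{O(M)}\rho^{-(2M-2)}$ elements. Form its product with the powers $p^*+i\rho\in[p_-,p_+]$, $i\in\mathbb Z$.

This grid is $\rho/C$-separated. By Lemma 2(a), $Z$ is at least $e^{-CM}$ times its weight. Conversely, map any $\rho$-separated set into the grid by rounding each direction to a nearest one and each power toward $p^*$. Points move by at most $C\rho$, so each grid point has at most $e^{CM}$ preimages.

By Assumption 2, both resulting bounds on $Z$ have the form
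$$e^{O(M)}\rho^{-(2M-2)}\sum_ie^{-ack\rho^2i^2},$$
where $a>0$ is a constant and $i$ ranges over the grid powers. Since $ck\ge1$, the sum has order
$$1+\frac1{\rho\sqrt{ck}}=1+\frac{\sqrt{c^3k}}{M}.$$
Thus $\ln Z=(2M-2)\ln(1/\rho)+\frac12\ln^+(c^3k)+O(M)$, and Theorem 2 gives (7).

For (8), it suffices to consider protocols with $s\ge0$. Applying (14) with all nodes reporting gives $\mathbb E\sup_xW(x)\le C\sqrt{Mk}$. Every such protocol therefore satisfies
$$\mathbb E[\Delta(X)+cN]\le C\sqrt{Mk}.$$
By Assumption 2, $\mathbb E|\operatorname{tr}X-p^*|\le C(M/k)^{1/4}$.

A node succeeds whenever $\phi_j(x)\in J'$ and $\tau_j$ lies in the interior of the left third of $J$. Hence $\gamma\ge k/C$, and $e_0\mathbb EN=c\,\mathbb EN/\gamma\le C\sqrt{M/k}$. Substituting both estimates into (3) and taking the supremum proves (8). ∎
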